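\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathtools,fullpage,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\dyck}{\textsc{Dyck}}
\newcommand{\idisj}{\textsc{IDisj}}
\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\QIC}{\mathrm{QIC}}
\newcommand{\CIC}{\mathrm{CIC}}
\newcommand{\DA}{\mathbf{DA}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\rO}{\mathrm{O}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\gR}{\mathrel{\mathcal{R}}}
\newcommand{\gL}{\mathrel{\mathcal{L}}}
\newcommand{\gJ}{\mathrel{\mathcal{J}}}
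\newcommand{\eqdef}{\coloneqq}
\newcommand{\First}{\textsc{First}}
\newcommand{\Last}{\textsc{Last}}
\newcommand{\Prod}{\textsc{Prod}}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\Adm}{Adm}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Quantum Streaming without Fresh Qubits: \\
\dyck(2) and a Trichotomy for Regular Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bounded-error quantum streaming algorithms that receive no fresh
qubits while they read the input. They may apply unital channels during a pass
and arbitrary channels between passes. Each pass may run in either direction,
fixed in advance. We show that such algorithms need $\Omega(N/T^2)$ qubits to
recognize \dyck(2) on inputs of length at most~$N$ in~$T$ passes, and that
$\rO(N/T^2+\log N)$ qubits suffice. We then classify all regular languages in
this model. Depending on the group kernel of the syntactic monoid, either
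$\rO(\log N)$ qubits suffice with a constant number of passes, or the optimal
space is $1+N/T^2$ up to polylogarithmic factors, or it is $\Theta(1+N/T)$.
The lower bounds extend to trade-offs with the number of fresh qubits consumed.
Those of order $N/T^2$ combine a new direct sum argument with the bound of Yao
and Zhou on the quantum information cost of AND.
\end{abstract}

\section{Introduction}

\subsection{Streaming Algorithms and Fresh Qubits}

A small quantum computer is limited both by the number of qubits it holds and
by its ability to return them to a known state. A classical streaming algorithm
overwrites part of its memory at almost every step, free of charge. The quantum
counterpart of overwriting discards a qubit and brings in a fresh one. This
article asks how much streaming algorithms depend on that supply.

A good test case is \dyck(2), the language of correctly nested strings over two
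pairs of parentheses $a,\overline a$ and $b,\overline b$. Magniez, Mathieu, and
Nayak~\cite{MMN14} gave randomized algorithms for inputs of length~$N$ that use
$\rO(\sqrt{N\log N}\,)$ bits in one pass, and $\rO(\log^2N)$ bits in two passes
in opposite directions. With~$T$ forward passes, $\Omega(\sqrt N/T)$ bits are
necessary~\cite{CCKM13,JN14}. Nayak and Touchette~\cite{NT17} proved the quantum
lower bound $\Omega(\sqrt N/T^3)$ for forward passes. Their model allows an
arbitrary channel at every step, and so an unlimited supply of ancillary
qubits. They point out that these qubits may be expensive, and that one could
argue for counting them as space. We take up this alternative:
\emph{to what extent can additional passes replace fresh qubits?}

The two extremes of access to the input have been studied. With one pass, the
lack of fresh qubits is a severe handicap, even for regular
languages~\cite{KW97,Nay99,ANTV02}. Ambainis \emph{et al.}~\cite{ABG06}
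characterized algebraically the languages recognized in one pass and constant
space with unitary operations and projective measurements. Closest to our work,
Sauerhoff and Sieling~\cite{SS05} showed that unitary ordered read-once
branching programs for $\bigvee_i(x_i\wedge y_i)$ and
$\bigoplus_i(x_i\wedge y_i)$ have exponential size, even in the order
$x_1y_1x_2y_2\dotsb$. At the other extreme, the handicap disappears when the
input head may move freely. Two-way reversible automata recognize all regular
languages~\cite{KW97}, and both classical and quantum space-bounded
computations can be made reversible with little extra space~\cite{LMT00,FR21}.

Multi-pass algorithms lie in between. They can uncompute and they can run
Grover search (see, e.g., Montanaro~\cite{Mon16}), but they cannot turn around
in the middle of the input. The multi-pass lower bounds we are aware of,
including those for unitary branching programs in Ref.~\cite{AAKK18}, rest on
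the communication required across cuts of the stream. This method says nothing
about a regular language, for which a constant number of bits crosses each cut.
For the same reason, it cannot give a polynomial bound for \dyck(2) when passes
in both directions are allowed.

\subsection{Overview of Results}

We assign to a channel~$\cN$ on the memory the \emph{erasure}
$\log\|\cN(\bI)\|$. This is at most the number of fresh qubits used to
implement~$\cN$, and it is zero exactly when~$\cN$ is unital. The erasure~$E$
of an algorithm is the total over all steps of all passes. An algorithm with
$E=0$ is \emph{erasure-free}. It may use unitary operations, projective
measurements and random choices of these while it reads, and it may do anything
between passes. Throughout, the error is at most~$1/3$ on every input, and the
directions of the passes are arbitrary but fixed in advance.
Section~\ref{sec-model} has the full definitions.

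\begin{theorem}
\label{thm-dyck}
Any $T$-pass quantum streaming algorithm for $\dyck(2)$ on inputs of length at
most~$N$, with space~$S$ and erasure~$E$, satisfies $ST+E\in\Omega(N/T)$. In
particular, erasure-free algorithms need space $\Omega(N/T^2)$. Conversely, for
every $T\ge1$ there is an erasure-free algorithm with at most~$T$ forward
passes and space $\rO(N/T^2+\log N)$.
\end{theorem}

Thus, once the fresh qubits used in a pass are counted as space, the complexity
of \dyck(2) is $\Theta(N/T^2)$ for all $T\le\sqrt{N/\log N}$. The exponential
advantage of reading the stream in both directions vanishes.

The same phenomenon occurs for regular languages, where we can say exactly when
it does. The relevant invariant is the \emph{group kernel}~$K$ of the syntactic
monoid. Informally, $K$ consists of the elements that no finite group can tell
apart from the identity. A finite monoid is \emph{aperiodic} if it contains no
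nontrivial group, and $\DA$ is a standard subclass of the aperiodic monoids.
All three notions are effective; see Section~\ref{sec-monoids}.

\begin{theorem}
\label{thm-tri}
Let~$L$ be a regular language whose syntactic monoid has group kernel~$K$.
Consider $T$-pass quantum streaming algorithms for~$L$ on inputs of length at
most~$N$, with space~$S$ and erasure~$E$. The following hold, with constants
that depend only on~$L$.
\begin{enumerate}
\item If $K\in\DA$, there is an erasure-free algorithm with $\rO(1)$ forward
passes and space $\rO(\log N)$.
\item If~$K$ is aperiodic and $K\notin\DA$, every algorithm satisfies
$ST+E\in\Omega(N/T)$. For every~$T$, there is an erasure-free algorithm with at
most~$T$ forward passes and space $(1+N/T^2)\log^{\rO(1)}N$.
\item If~$K$ is not aperiodic, every algorithm satisfies $ST+E\in\Omega(N)$.
For every~$T$, there is an erasure-free algorithm with at most~$T$ forward
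passes and space $\rO(1+N/T)$.
\end{enumerate}
\end{theorem}

Over the alphabet $\{a,b\}$, examples of the three cases are ``$a$ occurs an
even number of times'', ``$aa$ occurs'', and ``$aa$ occurs an even number of
times''. The last is recognized by an automaton with four states. Without
erasure it needs $\Omega(N^{\epsilon})$ qubits even if $N^{1-\epsilon}$ passes
are available. We know of no earlier polynomial lower bound for a regular
language with two or more passes. We leave open the polylogarithmic gap in the
second case and the exact space in the first.

The lower bounds come from two tools. The first is the \emph{Entropy Flow
Lemma}. The one-pass argument of Nayak~\cite{Nay99,ANTV02} shows that the
entropy of the memory grows whenever an input symbol is recorded in it. With
several passes, the memory is already correlated with the unread part of the
input, and we have to account for this. We follow the entropy of the memory
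\emph{conditioned on a purification of the unread part}. Its increments bound
the information cost of~$n$ two-party protocols for AND, although these
protocols cut the stream at~$n$ different places. We then apply the optimal
bound for AND due to Yao and Zhou~\cite{YZ26}. With the earlier bound of
Braverman, Garg, Ko, Mao, and Touchette~\cite{BGK18} in its place, the bounds
$\Omega(N/T)$ above lose a factor $\rO(\log^8(T+1))$.

The second tool is the \emph{Twisted Walk Lemma}. Rhodes and
Tilson~\cite{RT72} related the group kernel to the identifications of states
that are forced when an automaton is made injective. We show that these
identifications hold approximately for arbitrary time-dependent contractions on
a Hilbert space, with constants independent of the dimension. When~$K$ contains
a nontrivial group, this gives a correlation bound that decays exponentially in
the length of the input. The decay is fast enough to absorb the cost of
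expressing~$T$ passes as a single one.

The algorithms for regular languages use the theorem of Ash~\cite{Ash91} on
group kernels. In the second case we combine it with the search procedure that
Aaronson, Grier, and Schaeffer~\cite{AGS19} devised for their query complexity
trichotomy. There, a group in the syntactic monoid is the obstruction to a
speed-up. Here, groups are harmless unless they lie in the kernel.

\paragraph{Organization.}
Section~\ref{sec-prelim} fixes the model and states the results we use.
Section~\ref{sec-red} reduces a single problem, Interleaved Disjointness, to
\dyck(2) and to the languages of the second case. Section~\ref{sec-tools}
develops the two tools, and Sections~\ref{sec-lb} and~\ref{sec-strong} derive
the lower bounds from them. The algorithms are in Section~\ref{sec-alg}.

\section{Preliminaries}
\label{sec-prelim}

For background, see Ref.~\cite{Wat18} on quantum information and
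Ref.~\cite{Pin86} on finite monoids. Logarithms are in base~2. A
\emph{contraction} is a linear map of operator norm at most~1.

\subsection{Quantum Information Complexity}

We write $\rH(W\,|\,B)\eqdef\rH(WB)-\rH(B)$ for conditional von Neumann
entropy, and $\rI(X:W\,|\,B)\eqdef\rH(W\,|\,B)-\rH(W\,|\,XB)$. Strong
subadditivity says that the latter is non-negative. If~$W$ consists of~$S$
qubits, then $|\rH(W\,|\,B)|\le S$.

In a two-party protocol~$\Pi$, Alice and Bob have classical inputs in
registers~$X$ and~$Y$, and start with a pure state that is independent of the
inputs. They take turns applying a local isometry and sending a message. Our
protocols are \emph{safe}: $X$ and~$Y$ serve only as controls. An input
distribution~$\mu$ is purified as
$\sum_{x,y}\sqrt{\mu(x,y)}\ket{xy}^{XY}\ket{xy}^{R}$, with $R=R_XR_Y$. While a
message~$C$ is in transit, we denote Alice's registers by~$XA$ and Bob's
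by~$YB$. The quantum information cost~\cite{Tou15} and the classical input
information cost~\cite{KLLR16} are
\begin{align*}
\QIC(\Pi,\mu) \quad&\eqdef\quad
 \sum_{C\text{ sent by Alice}}\rI(R:C\,|\,YB)
 +\sum_{C\text{ sent by Bob}}\rI(R:C\,|\,XA)\enspace,\\
\CIC(\Pi,\mu) \quad&\eqdef\quad
 \sum_{C\text{ sent by Alice}}\rI(X:C\,|\,YB)
 +\sum_{C\text{ sent by Bob}}\rI(Y:C\,|\,XA)\enspace.
\end{align*}
The next lemma is due to Lauri\`ere and Touchette~\cite{LT17}. Its short proof
is recalled in Appendix~\ref{app-cic}.

\begin{lemma}
\label{lem-cic}
For every safe protocol~$\Pi$ and distribution~$\mu$,
$\QIC(\Pi,\mu)\le2\,\CIC(\Pi,\mu)$.
\end{lemma}

Let~$\nu$ be the uniform distribution on $\{00,01,10\}$.

\begin{theorem}[Yao and Zhou~{\cite[Theorem~1.1]{YZ26}}]
\label{thm-and}
There is a constant $c_0>0$ such that the following holds. If~$\Pi$ has at
most~$r$ messages, and Bob outputs $x\wedge y$ with probability at least~$2/3$
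on each of the four inputs $(x,y)\in\{0,1\}^2$, then $\QIC(\Pi,\nu)\ge c_0/r$.
\end{theorem}

\subsection{Quantum Streaming Algorithms}
\label{sec-model}

A $T$-pass algorithm with space $S\ge1$ for inputs in~$\Sigma^n$ has a
memory~$W$ of~$S$ qubits in a fixed initial state. Each pass is designated in
advance as forward or backward. On reading the symbol~$\sigma$ at position~$j$
in pass~$t$, the algorithm applies a channel $\cA_{t,j,\sigma}$ to~$W$. After
pass~$t$ it applies a channel~$\cB_t$ that does not depend on the input. At the
end, a measurement of~$W$ gives the output. An algorithm for inputs of
\emph{length at most~$N$} consists of one such algorithm for each $n\le N$, all
within the stated resources.

This is the model of Ref.~\cite{NT17}, extended with backward passes, channels
between passes, and dependence on the position. The last feature can be
simulated by a reversible counter of $\rO(\log N)$ bits. We do not restrict the
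running time.

\begin{definition}
The \emph{erasure} of a channel~$\cN$ on~$W$ is
$\er(\cN)\eqdef\log\|\cN(\bI)\|$. The erasure of pass~$t$ is
$E_t\eqdef\sum_j\max_\sigma\er(\cA_{t,j,\sigma})$, and that of the algorithm is
$E\eqdef\sum_tE_t$.
\end{definition}

This quantity appears in thermodynamics as the work cost of a
process~\cite{FDOR15}. Since channels preserve the trace, $\er(\cN)\ge0$, with
equality exactly for unital channels. Suppose~$\cN$ adjoins~$f$ fresh qubits,
applies a unitary operator, and discards~$f$ qubits. Bounding the state of the
fresh qubits by the identity gives $\cN(\bI)\le2^f\,\bI$, so $\er(\cN)\le f$.

\begin{lemma}
\label{lem-er}
Let $\cN,\cN'$ be channels on~$W$.
\begin{enumerate}
\item[(a)] $\er(\cN'\circ\cN)\le\er(\cN)+\er(\cN')$.
\item[(b)] Applying~$\cN$ to a state of~$WB$ decreases $\rH(W\,|\,B)$ by at
most $\er(\cN)$. If a classical sub-register of~$B$ selects the channel, the
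decrease is at most the largest erasure among the choices.
\item[(c)] $\|\cN(O)\|_2\le2^{\er(\cN)/2}\|O\|_2$ for every operator~$O$, where
$\|\cdot\|_2$ is the Hilbert--Schmidt norm.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~(a) follows by applying~$\cN'$ to $\cN(\bI)\le2^{\er(\cN)}\bI$. For~(b),
monotonicity of relative entropy and operator monotonicity of the logarithm
give
\[
-\rH(W\,|\,B)_\rho \;=\; \rD(\rho\,\|\,\bI\otimes\rho^B)
\;\ge\; \rD(\cN(\rho)\,\|\,\cN(\bI)\otimes\rho^B)
\;\ge\; -\rH(W\,|\,B)_{\cN(\rho)}-\er(\cN)\enspace.
\]
The second statement follows by averaging over the classical register. For~(c),
the adjoint~$\cN^*$ is unital and completely positive. By the Kadison--Schwarz
inequality,
$\|\cN^*(O)\|_2^2\le\Tr\cN^*(O^\dagger O)=\Tr(\cN(\bI)\,O^\dagger O)
\le2^{\er(\cN)}\|O\|_2^2$. A linear map has the same norm as its adjoint.
\end{proof}

\subsection{Finite Monoids}
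\label{sec-monoids}

Fix a regular language $L\subseteq\Sigma^*$, and let $\varphi:\Sigma^*\to M$ be
the morphism onto its syntactic monoid. Thus~$M$ is finite, and
$\varphi(w)=\varphi(w')$ exactly when $uwv\in L\Leftrightarrow uw'v\in L$ for
all words $u,v$. We call $\varphi(w)$ the \emph{product} of~$w$, and write~$qw$
for $q\varphi(w)$ when $q\in M$.

Let~$m^\omega$ be the idempotent among the positive powers of~$m$. A finite
monoid is \emph{aperiodic} if it satisfies $m^\omega m=m^\omega$. It is
in~$\DA$ if it satisfies
\begin{equation}
\label{eq-da}
(xyz)^\omega\,y\,(xyz)^\omega \quad=\quad (xyz)^\omega\enspace.
\end{equation}
Taking $x=z=1$ shows that monoids in~$\DA$ are aperiodic.

\begin{definition}
The \emph{group kernel}~$K$ is the smallest submonoid of~$M$ such that
$sKt\cup tKs\subseteq K$ for all $s,t\in M$ with $sts=s$.
\end{definition}

We use the Type~II theorem in the following form.

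\begin{theorem}[Ash~\cite{Ash91}; see also~\cite{HMPR91}]
\label{thm-ash}
There are a finite group~$\Gamma$ and a morphism $\gamma:\Sigma^*\to\Gamma$
such that $\gamma(w)=1$ implies $\varphi(w)\in K$.
\end{theorem}

Green's relations are defined by $p\gR q$ if $pM=qM$, $p\gL q$ if $Mp=Mq$, and
$p\gJ q$ if $MpM=MqM$. Left multiplication preserves~$\gR$, and right
multiplication preserves~$\gL$. Finite monoids are \emph{stable}: $pm\gJ p$
implies $pm\gR p$, and $mp\gJ p$ implies $mp\gL p$.

We say that a word or monoid element~$u$ is \emph{admissible} at~$q$ if
$qu\gR q$, and let $\Adm(q)$ be the set of such~$u$. Prefixes of admissible
words are admissible. Let~$Q$ be an $\gR$-class. An equivalence relation on~$Q$
is \emph{compatible} if, whenever a letter~$\sigma$ is admissible at both
$p,q\in Q$, the elements $p,q$ are related if and only if $p\sigma,q\sigma$
are. The same then holds for words. Let~$\sim$ be the intersection of all
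compatible equivalence relations on~$Q$. It is itself compatible. The following
goes back to Rhodes and Tilson~\cite{RT72}, and is proved in
Appendix~\ref{app-rt}.

\begin{lemma}
\label{lem-rt}
If $k\in K$ is admissible at $q\in Q$, then $q\sim qk$.
\end{lemma}

\section{Reductions from Interleaved Disjointness}
\label{sec-red}

In \emph{Interleaved Disjointness}, $\idisj_n$, the stream is a bit string
$x_1y_1x_2y_2\dotsb x_ny_n$, and the goal is to compute
$\bigvee_i(x_i\wedge y_i)$.

\subsection{Reduction to \dyck(2)}

We use instances of the ascending shape introduced in Ref.~\cite{MMN14}, with
each step of the ascent only one symbol high.

\begin{lemma}
\label{lem-dyck}
A $T$-pass algorithm for $\dyck(2)$ on inputs of length~$4n$, with space~$S$
and erasure~$E$, yields a $2T$-pass algorithm for $\idisj_n$ with space~$S$ and
erasure at most~$E$.
\end{lemma}
\begin{proof}
Let $u_0\eqdef a$, $u_1\eqdef b$, $v_0\eqdef a\overline a$ and
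$v_1\eqdef\overline aa$, and consider
\[
w \quad\eqdef\quad u_{x_1}v_{y_1}\dotsb u_{x_n}v_{y_n}\;
\overline{u_{x_n}}\dotsb\overline{u_{x_1}}\enspace.
\]
After cancelling matched pairs, $u_xv_y$ reduces to~$u_x$ unless $x=y=1$. In
that case it contains the mismatch $b\overline a$. So $w\in\dyck(2)$ exactly
when $\idisj_n$ has value~0.

A forward pass over~$w$ is simulated by a forward pass over the bits, followed
by a backward pass that ignores the~$y_i$. A backward pass over~$w$ is
simulated by a forward pass that ignores the~$y_i$, followed by a backward
pass. Each bit triggers the channels of at most two fixed positions of~$w$, and
Lemma~\ref{lem-er}(a) bounds the erasure.
\end{proof}

\subsection{Reduction to Regular Languages}

We first pass from recognizing~$L$ to computing products.

\begin{lemma}
\label{lem-prod}
Suppose~$L$ has a $T$-pass algorithm for inputs of length at most~$N$, with
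space~$S$ and erasure~$E$. There is a constant~$c_L$ such that for every
$n\le N-c_L$, some algorithm computes $\varphi(w)$ for $w\in\Sigma^n$ with
$\rO(T)$ passes, space $\rO(S)$ and erasure $\rO(E)$.
\end{lemma}
\begin{proof}
For each pair of distinct elements of~$M$, fix words $u,v$ that separate them.
The membership of the resulting words~$uwv$ in~$L$ determines $\varphi(w)$. We
decide these one after another, repeating each run a constant number of times
to reduce the error. The steps on~$u$ and~$v$, the recording of each outcome,
and the resetting of the memory all take place between passes.
\end{proof}

The next lemma extracts an AND gate from the failure of Eq.~\eqref{eq-da}. It
is a concrete form of a known fact, the equality
$\DA*\mathbf G=\mathbf{EDA}$ of pseudovarieties (see Ref.~\cite{AE02}). We give
a direct proof, which also controls the lengths of the words.

\begin{lemma}
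\label{lem-gadget}
Suppose~$K$ is aperiodic and $K\notin\DA$. There are $p\in M$ and words
$u_0,u_1,v_0,v_1$, with $|u_0|=|u_1|$ and $|v_0|=|v_1|$, such that
$pu_xv_y=p$ for $(x,y)\ne(1,1)$, while $u_1v_1$ is not admissible at~$p$.
\end{lemma}
\begin{proof}
Consider the following property:
\begin{equation}
\label{eq-merge}
\text{if $p,q$ lie in an $\gR$-class $Q$ and $pv=qv\in Q$ for some $v$, then }
\Adm(p)=\Adm(q)\enspace.
\end{equation}
Suppose it fails for $p,q,v$, say with $w\in\Adm(p)\setminus\Adm(q)$. By
extending~$v$ and~$w$, we may assume that $pv=qv=p$ and $pw=p$. Choose~$u$ with
$pu=q$, and set
\[
u_0\eqdef uv\enspace,\qquad u_1\eqdef vu\enspace,\qquad
v_0\eqdef vw\enspace,\qquad v_1\eqdef wv\enspace.
\]
Then $pu_0=p$, $pu_1=q$, $pv_0=pv_1=qv_0=p$, and $qv_1\notin Q$, as required.
It remains to show that~\eqref{eq-merge} would imply $K\in\DA$.

Assume~\eqref{eq-merge}. We claim that the relation $\Adm(p)=\Adm(q)$ is
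compatible on every $\gR$-class~$Q$. Let~$\sigma$ be admissible at~$p$
and~$q$. Clearly $\Adm(p)=\Adm(q)$ implies $\Adm(p\sigma)=\Adm(q\sigma)$.
Conversely, suppose the latter holds. Choose~$v$ with $p\sigma v=p$, and let
$m\eqdef\varphi(\sigma v)$. Then $qm\in Q$ and $\Adm(qm)=\Adm(pm)=\Adm(p)$. By
induction, $qm^j\in Q$ and $\Adm(qm^j)=\Adm(p)$ for all $j\ge1$. As
$q\,m^\omega=(qm^\omega)\,m^\omega$, property~\eqref{eq-merge} gives
$\Adm(q)=\Adm(qm^\omega)=\Adm(p)$. This proves the claim. By
Lemma~\ref{lem-rt}, $\Adm(qk)=\Adm(q)$ whenever $k\in K$ is admissible at~$q$.

Now let $x,y,z\in K$ and $e\eqdef(xyz)^\omega$. Since~$xy$ is admissible
at~$e$, we have $y\in\Adm(ex)=\Adm(e)$. Hence $e\in\Adm(e)=\Adm(ey)$. So the
element $f\eqdef eye\in K$ satisfies $fm=e$ for some $m\in M$. Since $fe=f$, we
get $f^jm^j=e$ and $f^{j+1}m^j=f$ for all $j\ge1$. By aperiodicity,
$f^{j+1}=f^j$ for some~$j$. Therefore $f=e$, which is Eq.~\eqref{eq-da}.
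\end{proof}

\begin{lemma}
\label{lem-reg}
Suppose~$K$ is aperiodic and $K\notin\DA$, and~$N$ is large enough. A $T$-pass
algorithm for~$L$ on inputs of length at most~$N$, with space~$S$ and
erasure~$E$, yields an algorithm for $\idisj_n$ with $n\in\Omega(N)$ that has
$\rO(T)$ passes, space $\rO(S)$ and erasure $\rO(E)$.
\end{lemma}
\begin{proof}
With the words from Lemma~\ref{lem-gadget}, let
$w\eqdef u_{x_1}v_{y_1}\dotsb u_{x_n}v_{y_n}$. If $\idisj_n$ has value~0, then
$pw=p$. Otherwise some prefix of~$w$ is not admissible at~$p$, and $pw\ne p$.
Each bit determines a segment of~$w$ at fixed positions. So we may simulate the
algorithm of Lemma~\ref{lem-prod} pass by pass, and bound the erasure by
Lemma~\ref{lem-er}(a).
\end{proof}

\section{Key Technical Tools}
\label{sec-tools}

\subsection{Entropy Flow Lemma}

Consider an algorithm on streams $x_1y_1\dotsb x_ny_n$ whose~$r$ passes
alternate in direction, starting with a forward pass. We run it on the
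distribution $\nu^{\otimes n}$ in purified form. For each~$j$, the registers
$X_jY_jR_j$ start in the state $\sum_{x,y}\sqrt{\nu(x,y)}\ket{xy}\ket{xy}$.
Every channel is replaced by a Stinespring isometry, controlled by the bit
being read if there is one. We collect the environments produced so far as
follows. Register~$F_j$ holds those of the steps that read~$x_j$, and~$G_j$
holds those of the steps that read~$y_j$. Register~$G_{n+1}$ holds those of the
channels~$\cB_t$ that follow forward passes. Register~$F_0$ holds those of the
remaining~$\cB_t$, and a purification of the initial memory.

For each $i\in[n]$, this run defines a safe protocol~$\Pi_i$ with inputs~$X_i$
and~$Y_i$. Alice holds $F_0$, $X_iF_i$, and $X_jY_jR_jF_jG_j$ for all $j<i$.
Bob holds $Y_iG_i$, $G_{n+1}$, and $X_jY_jR_jF_jG_j$ for all $i<j\le n$. Alice
performs all steps up to the position of~$x_i$, and Bob performs all steps from
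the position of~$y_i$ onwards. In each pass the memory~$W$ is sent once, so
there are~$r$ messages. When $X_iY_i$ has distribution~$\nu$ and is purified
by~$R_i$, all the~$\Pi_i$ describe the same global evolution.

This way of dividing the other coordinates is familiar from direct sum
arguments~\cite{Tou15,BGK18,NT17}. Those arguments apply the chain rule to a
message that is common to all the derived protocols. Here no message is common,
as~$\Pi_i$ sends the memory at a time that depends on~$i$. Indeed, a finite
automaton that carries each~$x_i$ over to~$y_i$ gives every~$\Pi_i$ constant
cost. The next lemma shows that this has to be paid for with erasure.

\begin{lemma}[Entropy Flow Lemma]
\label{lem-flow}
If the algorithm has space~$S$ and erasure~$E$, then
\[
\sum_{i=1}^n\CIC(\Pi_i,\nu) \quad\le\quad 2Sr+E\enspace.
\]
\end{lemma}
\begin{proof}
We show that the messages of pass~$t$ contribute at most $2S+E_t$ to the sum.
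Reversing the stream exchanges the roles of Alice and Bob, so it suffices to
consider a forward pass.

Let $Z_{n+1}\eqdef G_{n+1}$ and $Z_i\eqdef X_iY_iR_iF_iG_iZ_{i+1}$. Let~$\rho_i$
be the global state just before~$x_i$ is read in this pass, and~$\tau_i$ the
state just after. Let~$\rho_{n+1}$ be the state just after~$y_n$ is read. Thus
the step on~$y_i$ takes~$\tau_i$ to~$\rho_{i+1}$. Let~$\epsilon_i$
and~$\epsilon_i'$ be the erasures of the steps on~$x_i$ and~$y_i$, maximized
over the bit read. In~$\Pi_i$, Bob's registers are $Y_iG_iZ_{i+1}$, so the
message of this pass costs
\[
c_i \quad\eqdef\quad \rH(W\,|\,Y_iG_iZ_{i+1})_{\tau_i}
-\rH(W\,|\,X_iY_iG_iZ_{i+1})_{\tau_i}\enspace.
\]
Note that~$X_i$ and~$Y_i$ are classical in every reduced state that
omits~$R_i$. For the first term, we have
\begin{align*}
\rH(W\,|\,Y_iG_iZ_{i+1})_{\tau_i}
\quad&\le\quad \rH(W\,|\,Y_iZ_{i+1})_{\tau_i}\\
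&\le\quad \rH(W\,|\,Y_iZ_{i+1})_{\rho_{i+1}}+\epsilon_i'\\
&\le\quad \rH(W\,|\,Z_{i+1})_{\rho_{i+1}}+\epsilon_i'\enspace.
\end{align*}
The first and third steps use strong subadditivity. The second uses
Lemma~\ref{lem-er}(b): on $WY_iZ_{i+1}$, the step that reads~$y_i$ is a channel
on~$W$ selected by the classical register~$Y_i$. For the second term, we have
\begin{align*}
\rH(W\,|\,X_iY_iG_iZ_{i+1})_{\tau_i}
\quad&\ge\quad \rH(W\,|\,X_iY_iG_iZ_{i+1})_{\rho_i}-\epsilon_i\\
&\ge\quad \rH(W\,|\,Z_i)_{\rho_i}-\epsilon_i\enspace.
\end{align*}
Here we first apply Lemma~\ref{lem-er}(b) to the step that reads~$x_i$, whose
environment lies in~$F_i$ and is traced out. We then add $R_iF_i$ to the
conditioning registers. Together, the two chains give
\[
c_i \quad\le\quad \rH(W\,|\,Z_{i+1})_{\rho_{i+1}}-\rH(W\,|\,Z_i)_{\rho_i}
+\epsilon_i+\epsilon_i'\enspace.
\]
The sum over~$i$ telescopes. Both remaining entropies lie in $[-S,S]$, so
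$\sum_ic_i\le2S+E_t$.
\end{proof}

\subsection{Twisted Walk Lemma}
\label{sec-walk}

Suppose~$K$ is not aperiodic. Choose $k\in K$ such that $g\eqdef k^\omega k$
differs from $e\eqdef k^\omega$. Then $g\in K$ generates a cyclic group with
identity~$e$, of some order $o\ge2$. Let~$Q$ be the $\gR$-class of~$e$.

Every $q\in Q$ satisfies $eq=q$, and $qm=e$ for some~$m$. It follows that
$gq\in Q$, and that $g^jq=q$ only if $g^j=e$. So left multiplication by~$g$
permutes~$Q$ in cycles of length~$o$. It commutes with right multiplication,
and hence $\Adm(gq)=\Adm(q)$. By Lemma~\ref{lem-rt}, $e\sim eg=g$. Every
$q\in Q$ is admissible at both~$e$ and~$g$, and therefore
\begin{equation}
\label{eq-qgq}
q\sim gq \qquad\text{for all } q\in Q\enspace.
\end{equation}

Consider the random walk on~$Q$ that moves from~$q$ to~$q\sigma$, with~$\sigma$
uniform among the letters admissible at~$q$. Any element of~$Q$ can be reached
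from any other, and $|Q|\ge2$. So the walk is well defined and irreducible, and
has a stationary distribution~$\pi$ of full support. For a Hilbert space~$\cH$
and a function $\psi:Q\to\cH$, let
$\|\psi\|_\pi^2\eqdef\sum_q\pi(q)\|\psi(q)\|^2$. A \emph{transfer operator} is
a map of the form
\[
(P\psi)(q) \quad\eqdef\quad \mathbb E_\sigma\,V_\sigma\,\psi(q\sigma)\enspace,
\]
where the~$V_\sigma$ are contractions on~$\cH$, and~$\sigma$ is the random
letter chosen at~$q$. Fix a primitive $o$th root of unity~$\zeta$. We
call~$\psi$ \emph{twisted} if $\psi(gq)=\zeta\,\psi(q)$ for all~$q$. Transfer
operators map twisted functions to twisted functions.

The lemma below plays the role that the Tsirelson inequality~\cite{Tsi80},
$\|\sum_{x,y}(-1)^{xy}V_xV'_y\|\le2\sqrt2<4$, would play for inner product
modulo~2.

\begin{lemma}[Twisted Walk Lemma]
\label{lem-walk}
Transfer operators do not increase $\|\cdot\|_\pi$. Moreover, there are an
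integer $\ell\ge1$ and a number $\theta<1$, depending only on~$\varphi$
and~$g$, such that for every~$\cH$, all transfer operators
$P_1,\dotsc,P_{2\ell}$, and every twisted~$\psi$,
\[
\|P_1\dotsb P_{2\ell}\,\psi\|_\pi \quad\le\quad \theta\,\|\psi\|_\pi\enspace.
\]
\end{lemma}
\begin{proof}
Call $\psi_0,\dotsc,\psi_n$ a \emph{chain} if $\psi_{j-1}=P_j\psi_j$ for
transfer operators~$P_j$, given by contractions $V_{j,\sigma}$. For~$\sigma$
admissible at~$q$, let
\[
\Delta_j(q,\sigma) \quad\eqdef\quad
\|\psi_{j-1}(q)\|^2+\|\psi_j(q\sigma)\|^2
-2\,\mathrm{Re}\,\langle\psi_{j-1}(q),V_{j,\sigma}\psi_j(q\sigma)\rangle
\enspace.
\]
Since $V_{j,\sigma}$ and its adjoint are contractions, expanding the squares
shows that
\begin{equation}
\label{eq-two}
\|\psi_{j-1}(q)-V_{j,\sigma}\psi_j(q\sigma)\|^2\le\Delta_j(q,\sigma)
\qquad\text{and}\qquad
\|\psi_j(q\sigma)-V_{j,\sigma}^\dagger\psi_{j-1}(q)\|^2\le\Delta_j(q,\sigma)
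\enspace.
\end{equation}
Draw~$q$ from~$\pi$ and~$\sigma$ as in the walk. By stationarity and the
definition of~$P_j$,
\[
\mathbb E\,\Delta_j(q,\sigma) \quad=\quad
\|\psi_j\|_\pi^2-\|\psi_{j-1}\|_\pi^2\enspace.
\]
As $\Delta_j\ge0$, this proves the first assertion.

Define the \emph{loss} $\eta\ge0$ of the chain by
$\eta^2\eqdef\|\psi_n\|_\pi^2-\|\psi_0\|_\pi^2$. Let~$c$ be an integer with
$c^2\ge|\Sigma|/\min_q\pi(q)$. Every admissible pair $(q,\sigma)$ has
probability at least $1/c^2$, so $\Delta_j(q,\sigma)\le c^2\eta^2$. If~$\sigma$
is admissible at both~$p$ and~$q$, the two inequalities in~\eqref{eq-two} and
the triangle inequality give
\begin{equation}
\label{eq-step}
\Bigl|\;\|\psi_{j-1}(p)-\psi_{j-1}(q)\|
-\|\psi_j(p\sigma)-\psi_j(q\sigma)\|\;\Bigr| \quad\le\quad 2c\eta\enspace.
\end{equation}

Say that an integer $\ell\ge0$ \emph{links}~$p$ and~$q$ if every chain, of any
length~$n$ and over any Hilbert space, satisfies
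\[
\|\psi_j(p)-\psi_j(q)\|\le\ell\eta
\qquad\text{for all $j$ with } \ell\le j\le n-\ell\enspace.
\]
Any larger integer then links them too. Being linked by some integer is an
equivalence relation; for transitivity, add the two integers. Let~$\sigma$ be
admissible at~$p$ and~$q$. By Eq.~\eqref{eq-step}, if~$\ell$ links one of the
pairs $(p,q)$ and $(p\sigma,q\sigma)$, then $\ell+2c$ links the other. So the
relation is compatible, and it contains~$\sim$. By Eq.~\eqref{eq-qgq}, a single
$\ell\ge1$ links~$q$ and~$gq$ for all $q\in Q$.

Now take the chain of length~$2\ell$ with $\psi_{2\ell}=\psi$. The
function~$\psi_\ell$ is twisted, so for every~$q$,
\[
|1-\zeta|\;\|\psi_\ell(q)\| \quad=\quad \|\psi_\ell(q)-\psi_\ell(gq)\|
\quad\le\quad \ell\eta\enspace.
\]
With $\kappa\eqdef\ell^2/|1-\zeta|^2$, we obtain
$\|\psi_0\|_\pi^2\le\|\psi_\ell\|_\pi^2
\le\kappa\,(\|\psi\|_\pi^2-\|\psi_0\|_\pi^2)$. The lemma follows with
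$\theta\eqdef\sqrt{\kappa/(1+\kappa)}$.
\end{proof}

\section{Lower Bound for Interleaved Disjointness}
\label{sec-lb}

\begin{theorem}
\label{thm-idisj}
Any $T$-pass algorithm for $\idisj_n$ with space~$S$ and erasure~$E$ satisfies
$ST+E\in\Omega(n/T)$.
\end{theorem}
\begin{proof}
Insert passes that do nothing, so that the directions alternate and the first
and last passes are forward. There are now $r\le2T+1$ passes, and the erasure
is unchanged. Consider the protocols~$\Pi_i$ of Lemma~\ref{lem-flow}, with Bob
making the final measurement.

In~$\Pi_i$, the registers $X_jY_j$ for $j\ne i$ serve only as controls. So the
output has the same distribution as if these pairs were sampled from~$\nu$.
None of them equals~$11$, and hence~$\Pi_i$ computes $x_i\wedge y_i$ with error
at most~$1/3$ on each of its four inputs. We get
\[
\frac{c_0n}{r} \quad\le\quad \sum_{i=1}^n\QIC(\Pi_i,\nu)
\quad\le\quad 2\sum_{i=1}^n\CIC(\Pi_i,\nu) \quad\le\quad 4Sr+2E\enspace,
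\]
by Theorem~\ref{thm-and}, Lemma~\ref{lem-cic} and Lemma~\ref{lem-flow},
respectively.
\end{proof}

With Lemmas~\ref{lem-dyck} and~\ref{lem-reg}, this proves the lower bounds in
Theorem~\ref{thm-dyck} and in the second case of Theorem~\ref{thm-tri}.

\section{A Stronger Trade-off for Kernels that Contain a Group}
\label{sec-strong}

We first express all the passes as one, by summing over the contents of the
memory at the two ends of the stream. The expansion is in the spirit of the
Yao--Kremer decomposition of communication protocols~\cite{Kre95}. What matters
here is that the factors are contractions, up to the erasure.

\begin{lemma}
\label{lem-expand}
Let~$\rho_w$ be the final state of a $T$-pass algorithm with space~$S$ and
erasure~$E$ on input $w\in\Sigma^n$, and let~$O$ be a contraction on~$W$. Then
$w\mapsto\Tr(O\rho_w)$ is a sum of $16^{ST}$ functions of the form
\[
w \quad\mapsto\quad
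z\,2^{E/2}\,\langle\alpha,\,V_{1,w_1}\dotsb V_{n,w_n}\,\beta\rangle\enspace,
\]
where $|z|\le1$, $\alpha$ and~$\beta$ are unit vectors, and the $V_{j,\sigma}$
are contractions.
\end{lemma}
\begin{proof}
Represent channels on~$W$ by $4^S\times4^S$ matrices in the basis of matrix
units. Let $A_{t,j,\sigma}$ be the matrix of $\cA_{t,j,\sigma}$, divided by
$\max_{\sigma'}2^{\er(\cA_{t,j,\sigma'})/2}$, and transposed if pass~$t$ is
forward. By Lemma~\ref{lem-er}(c), it is a contraction. The matrix of the whole
of pass~$t$ is $2^{E_t/2}A_{t,1,w_1}\dotsb A_{t,n,w_n}$ or the transpose of
this.

Expand $\Tr(O\rho_w)$ as a sum over one entry of the matrix of each pass. There
are $16^{ST}$ terms. The coefficient~$z$ of a term is a product of entries of
the initial state, of the matrices of the~$\cB_t$, and of~$O$. These do not
depend on~$w$, and have modulus at most~1; for~$\cB_t$ this holds because
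channels do not increase the trace norm. Finally, a product of entries, one
from each pass, is $2^{E/2}$ times an entry of $V_{1,w_1}\dotsb V_{n,w_n}$,
where $V_{j,\sigma}\eqdef\bigotimes_tA_{t,j,\sigma}$.
\end{proof}

\begin{theorem}
\label{thm-strong}
Suppose~$K$ is not aperiodic. Any $T$-pass algorithm that computes $\varphi(w)$
for $w\in\Sigma^n$, with space~$S$ and erasure~$E$, satisfies
$ST+E\in\Omega(n)$.
\end{theorem}
\begin{proof}
We use the notation of Section~\ref{sec-walk}. All cycles of~$g$ on~$Q$ have
length~$o$, so there is a function~$\chi$ from~$Q$ to the unit circle with
$\chi(gq)=\zeta\,\chi(q)$. Extend it by zero to~$M$. Let $(O_m)_{m\in M}$ be
the final measurement, and let
$O\eqdef\sum_m\overline{\chi(em)}\,O_m$. This is a contraction.

Let~$w$ be the word traced by~$n$ steps of the walk started at~$e$. Then
$ew\in Q$. The output equals $\varphi(w)$ with probability at least~$2/3$, so
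\begin{equation}
\label{eq-corr}
\mathrm{Re}\;\mathbb E_w\bigl[\chi(ew)\Tr(O\rho_w)\bigr]
\quad\ge\quad \frac23-\frac13 \quad=\quad \frac13\enspace.
\end{equation}
Consider one term of the expansion in Lemma~\ref{lem-expand}. Let~$P_j$ be the
transfer operator given by the $V_{j,\sigma}$, and let
$\psi(q)\eqdef\chi(q)\,\beta$. This function is twisted and has norm~1. We have
\begin{align*}
\bigl|\,\mathbb E_w\bigl[\chi(ew)\,
\langle\alpha,V_{1,w_1}\dotsb V_{n,w_n}\beta\rangle\bigr]\bigr|
\quad&=\quad \bigl|\langle\alpha,(P_1\dotsb P_n\psi)(e)\rangle\bigr|\\
&\le\quad \pi(e)^{-1/2}\,\|P_1\dotsb P_n\psi\|_\pi\\
&\le\quad \pi(e)^{-1/2}\,\theta^{\lfloor n/(2\ell)\rfloor}\enspace.
\end{align*}
The equality unfolds the definition of the~$P_j$, and the last step applies
Lemma~\ref{lem-walk} repeatedly. Summing over the terms and comparing with
Eq.~\eqref{eq-corr}, we get
$1/3\le16^{ST}\,2^{E/2}\,\pi(e)^{-1/2}\,\theta^{\lfloor n/(2\ell)\rfloor}$.
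Taking logarithms completes the proof.
\end{proof}

With Lemma~\ref{lem-prod}, this proves the lower bound in the third case of
Theorem~\ref{thm-tri}.

\section{Erasure-free Algorithms}
\label{sec-alg}

All passes in this section are forward. Every step within a pass permutes the
standard basis of the memory, so the algorithms are erasure-free. We describe
them for inputs of length exactly~$N$. Counters are kept modulo $2N+1$.

The algorithm for the third case of Theorem~\ref{thm-tri} is immediate. Pass~$t$
adds the $t$th block of $\lceil N/T\rceil$ symbols into a blank buffer. Between
passes, we multiply a running product by the product of the buffer, and reset
the buffer.

For the other algorithms, recall that the OR of~$m$ bits can be computed with
bounded error using $\rO(\sqrt m\,)$ queries and $\rO(\log(m+1))$
qubits~\cite{Gro96,BBHT98}. As in Ref.~\cite{Mon16}, we implement each query
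with a constant number of passes.

\subsection{An Algorithm for \dyck(2)}

The \emph{height} of a prefix is the number of opening symbols in it minus the
number of closing ones. In one pass we track the height and count the positions
at which it is negative. We reject unless both counters end at zero. From then
on, the height counter returns to zero after every pass.

The \emph{level} of an opening symbol is the height after it, and the level of
a closing symbol is the height before it. The symbols at one level alternate
between opening and closing. The input is in \dyck(2) exactly when each closing
symbol has the same type as the preceding symbol at its level. Split the levels
into~$m$ groups of at most $\lceil N/m\rceil$ each.

Given the index of a group, we keep a cell with values in~$\mathbb Z_3$,
initially zero, for each of its levels. The symbols
$a,b,\overline a,\overline b$ add $1,2,-1,-2$, respectively, to the cell of
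their level. After the update for a closing symbol, we increment a counter if
its cell is nonzero. The counter ends at a nonzero value exactly when the group
contains a mismatch, since the first mismatch at a level leaves a nonzero cell.
A second pass clears the cells by applying the opposite updates. We then flip
the phase if the counter is nonzero. Finally, we repeat both passes with the
counter decremented instead, which restores all the work registers.

This is a phase query to the group, and it takes four passes. Search over the
groups therefore needs at most $C\sqrt m$ passes in all, for a constant~$C$,
and space $\rO(N/m+\log N)$. If $T\ge C$, we take
$m\eqdef\min\{N,\lfloor(T/C)^2\rfloor\}$. If $T<C$, we store the whole input.
This completes the proof of Theorem~\ref{thm-dyck}.

\subsection{Relating Products to the Group~$\Gamma$}

Fix $\gamma:\Sigma^*\to\Gamma$ as in Theorem~\ref{thm-ash}. A pass can maintain
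the value of~$\gamma$ reversibly. The next lemma says what this value reveals
about the product.

\begin{lemma}
\label{lem-tables}
Let the words $u,v$ be admissible at $p\in M$, with $\gamma(u)=\gamma(v)$.
\begin{enumerate}
\item[(a)] If~$K$ is aperiodic and $pu\gL pv$, then $pu=pv$.
\item[(b)] If $K\in\DA$, then $\Adm(pu)=\Adm(pv)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If a word~$s$ is admissible at~$q$, it has a \emph{return word}~$s'$, with
$qss'=q$ and $\gamma(ss')=1$. Indeed, take~$s_0$ with $qss_0=q$ and let
$s'\eqdef s_0(ss_0)^{|\Gamma|-1}$. Let $u',v'$ be return words for $u,v$
at~$p$.

For~(a), note that $k\eqdef\varphi(vu')\in K$. Write $pv=h\,pu$ and
$pu=h'\,pv$. Then $h'pk=puu'=p$, so $h'pk^{j+1}=pk^j$ for all $j\ge0$.
Choose~$j$ with $k^{j+1}=k^j$. Multiplying $pk^{j+1}=pk^j$ on the left
by~$(h')^j$ gives $pk=p$. Hence $pv=h\,(puu')\,u=pvu'u=pku=pu$.

For~(b), let $q\eqdef pu$ and $q'\eqdef pv$. Let $s\in\Adm(q')$, with return
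word~$s'$ at~$q'$. The elements $x\eqdef\varphi(u'v)$, $y\eqdef\varphi(ss')$
and $z\eqdef\varphi(v'u)$ lie in~$K$. They satisfy $qx=q'$, $q'y=q'$ and
$q'z=q$. So $qe=q$ for $e\eqdef(xyz)^\omega$, and Eq.~\eqref{eq-da} gives
$qye=qeye=qe=q$. Thus $s\in\Adm(q)$. The other inclusion follows by symmetry.
\end{proof}

The definitions of~$K$ and~$\DA$ are symmetric under reversal of products. So
the mirror image of Lemma~\ref{lem-tables} holds as well.

Fix a chain of ideals $M=I_0\supsetneq I_1\supsetneq\dotsb\supsetneq
I_d=\emptyset$ in which each $J_j\eqdef I_{j-1}\setminus I_j$ is a
$\gJ$-class. Note that $1\notin I_1$. Both remaining algorithms proceed by
induction along this chain, using the following consequence of part~(a).

\begin{lemma}
\label{lem-value}
Suppose~$K$ is aperiodic, and~$f$ is a word with $\varphi(f)\in J_j$. Write
$f=su$, where~$s$ is the shortest prefix with product in~$I_{j-1}$. Let~$s'$ be
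the shortest suffix with product in~$I_{j-1}$. Then $\varphi(f)$ is determined
by $\varphi(s)$, $\varphi(s')$ and $\gamma(u)$.
\end{lemma}
\begin{proof}
Since $\varphi(f)\notin I_j$, both $\varphi(s)$ and $\varphi(s')$ lie in~$J_j$.
By stability, $u$ is admissible at $\varphi(s)$, and
$\varphi(f)\gL\varphi(s')$. Now apply Lemma~\ref{lem-tables}(a).
\end{proof}

\subsection{Kernels in~$\DA$}

Suppose $K\in\DA$. Factors of the input are specified by their endpoints, which
we keep in memory. We first describe two scans, each with $\rO(1)$ passes and
space $\rO(\log N)$.

The \emph{right scan} is given $p\in M$ and a factor. It finds the longest
prefix~$u$ of the factor that is admissible at~$p$, along with $\gamma(u)$ and
the next letter. By Lemma~\ref{lem-tables}(b), there is a table indexed by
$(p,\gamma(v),\sigma)$ that tells, for every admissible~$v$, whether~$v\sigma$
is inadmissible. Fill its unused entries arbitrarily. We maintain the value
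of~$\gamma$ on the prefix read so far, and \emph{flag} a position when the
table says ``inadmissible''. One counter counts the flags. Another counts the
positions after which the first counter is still zero. All these updates are
reversible. The first flag, if any, is at the position following~$u$, so the
second counter ends at~$|u|$. One more pass gives $\gamma(u)$ and the next
letter.

The \emph{left scan} finds the longest suffix~$u$ with $\varphi(u)p\gL p$,
along with $\gamma(u)$ and the preceding letter. Its flags depend on the value
of~$\gamma$ on the suffix after the current position. We compute~$\gamma$ on
the whole factor in a preliminary pass, after which the value on a suffix
follows from the value on the complementary prefix. We now need the last flag.
One pass counts all the flags. The next counts the positions after which the
running count is below this total, and this locates the last flag. A final pass
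gives $\gamma(u)$ and the letter.

The procedure $\First_j(f)$ returns the shortest prefix of~$f$ with product
in~$I_j$, together with that product. If there is no such prefix, it returns
$\varphi(f)$. The procedure $\Last_j$ does the same for suffixes. For $j=0$,
both return the empty word. For $j\ge1$, $\First_j(f)$ works as follows.
\begin{enumerate}
\item Run $\First_{j-1}(f)$. If it finds no prefix, or a prefix with product
in~$I_j$, return its answer. Otherwise it finds a prefix~$s$ with
$\varphi(s)\in J_j$.
\item Use the right scan to find the longest continuation~$u$ of~$s$ in~$f$
that is admissible at $\varphi(s)$. By stability, $su$ is the longest prefix
of~$f$ with product outside~$I_j$.
\item Run $\Last_{j-1}(su)$, and obtain $\varphi(su)$ from
Lemma~\ref{lem-value}. If $su=f$, return this value. Otherwise return
$su\sigma$ and its product, where~$\sigma$ is the next letter.
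\end{enumerate}
The procedure $\Last_j$ is the mirror image, and uses the left scan. The
recursion has constant size, and $\First_d$ returns the product of the input.
This proves the first case of Theorem~\ref{thm-tri}.

\subsection{Aperiodic Kernels}

Suppose~$K$ is aperiodic. Split the input into at most~$n$ blocks of length at
most $\lceil N/n\rceil$. In this subsection, all factors consist of whole
blocks, and their lengths are counted in blocks. We use two kinds of query.
Each takes two passes, adds its answer bitwise modulo~2 into a target register,
and restores its workspace.
\begin{itemize}
\item \emph{The product of a given block.} One pass adds the block into a blank
buffer. Between the passes, we add its product into the target. The second pass
subtracts the block from the buffer.
\item \emph{The value of~$\gamma$ on a given factor.} One pass multiplies a
register, initially~1, on the right by $\gamma(\sigma)$ for each
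letter~$\sigma$ of the factor. We add the result into the target. The second
pass multiplies the register on the left by $\gamma(\sigma)^{-1}$ for each
letter, which returns it to~1.
\end{itemize}
The search in the next proof adapts that of Aaronson, Grier, and
Schaeffer~\cite{AGS19}. We spell it out because~$M$ may contain groups, and
because we need a bound on the space.

\begin{lemma}
\label{lem-search}
For each $j\le d$ and $1\le\ell\le n$, there is a bounded-error procedure
$\Prod_j$ that, given a factor~$f$ of length at most~$\ell$, returns
$\varphi(f)$ if $\varphi(f)\notin I_j$, and~$\bot$ otherwise. It makes
$\sqrt\ell\,\log^{\rO(1)}N$ queries and uses $\log^{\rO(1)}N$ qubits besides
the buffer.
\end{lemma}
\begin{proof}
We make every subroutine coherent in the usual way. We run $\rO(\log N)$ copies
with measurements deferred, copy out the majority answer, and run the copies
backwards. This needs only forward passes, as each query is its own inverse.
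The error becomes $N^{-C}$ for any desired constant~$C$, so we may treat
subroutines as exact. The depth of nesting is constant, and the total overhead
in queries and space is polylogarithmic.

The procedure $\Prod_0$ always returns~$\bot$. For $j\ge1$, we first run
$\Prod_{j-1}(f)$, and return its answer if this is not~$\bot$. Next we test
whether $\varphi(f)\in I_j$, as described below, and if so return~$\bot$. In
the remaining case $\varphi(f)\in J_j$. Binary search with $\Prod_{j-1}$ finds
the prefix~$s$ and the suffix~$s'$ of Lemma~\ref{lem-value}, whose proof
applies verbatim to factors made of blocks. If~$s$ is nonempty, its product is
obtained from $\Prod_{j-1}$ on all but its last block and one more query, and
similarly for~$s'$. A query for~$\gamma$ then determines $\varphi(f)$.

It remains to describe the test. We have $\varphi(f)\in I_j$ exactly when some
factor of~$f$ has product in~$I_j$. Let~$h$ be a minimal such factor. It is
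nonempty. Factors of length one are found by search with $\rO(\sqrt\ell\,)$
queries. So suppose $h=\alpha u\beta$, where $\alpha,\beta$ are blocks. By
minimality, the products of~$\alpha u$ and~$u\beta$ lie outside~$I_j$. For
every splitting $u=u_1u_2$, we have
\begin{equation}
\label{eq-drop}
\text{neither}\quad\varphi(u_2\beta)\gR\varphi(u_2)
\quad\text{nor}\quad\varphi(\alpha u_1)\gL\varphi(u_1)\enspace.
\end{equation}
Indeed, the first relation would give $\varphi(h)\gR\varphi(\alpha u)$, and the
second would give $\varphi(h)\gL\varphi(u\beta)$. Moreover,
$\varphi(u)\notin I_{j-1}$. Otherwise $\varphi(u)$ and $\varphi(u\beta)$ would
both lie in~$J_j$, and stability would contradict~\eqref{eq-drop} with $u_2=u$.
So the products of~$u_1$ and~$u_2$ also lie outside~$I_{j-1}$.

Let~$\lambda$ be the power of two with $\lambda\le|h|-1<2\lambda$. One of the
$|h|-1$ internal block boundaries of~$h$ is at a distance from the start of~$f$
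that is a multiple of~$\lambda$. It splits~$u$ as $u_1u_2$, with both parts
shorter than~$2\lambda$.

Given~$\lambda$ and a boundary, we list all pairs $(u_2,\beta)$ within~$f$ such
that~$u_2$ starts at the boundary, $|u_2|<2\lambda$,
$\varphi(u_2)\notin I_{j-1}$, and the next block~$\beta$ changes the
$\gR$-class of the product. The products of successive prefixes never return to
an $\gR$-class they have left. So there are at most~$|M|$ such pairs, and
successive binary searches with $\Prod_{j-1}$ find them and their products. We
list the pairs $(\alpha,u_1)$ to the left of the boundary in the same way. We
then check whether some combination has
$\varphi(\alpha u_1u_2\beta)\in I_j$. This check takes
$\sqrt\lambda\,\log^{\rO(1)}N$ queries. It succeeds only if
$\varphi(f)\in I_j$, and it does succeed for the value of~$\lambda$ and the
boundary chosen above.

For each power of two $\lambda\le\ell$, we search over the at most
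$\ell/\lambda$ boundaries at multiples of~$\lambda$. Each search takes
$\sqrt{\ell/\lambda}\cdot\sqrt\lambda\,\log^{\rO(1)}N$ queries and
polylogarithmic space, as required.
\end{proof}

The procedure $\Prod_d$ computes the product of the input. For constants $C,c$,
it uses at most $C\sqrt n\,\log^cN$ passes and space $\rO(N/n+\log^cN)$. If
$T\ge C\log^cN$, we take
$n\eqdef\min\{N,\lfloor T^2/(C\log^cN)^2\rfloor\}$. Otherwise we store the
whole input in one pass. In both cases the space is
$\rO((1+N/T^2)\log^{2c}N)$. This completes the proof of Theorem~\ref{thm-tri}.

\begin{thebibliography}{HMPR91}
\small

\bibitem[AAKK18]{AAKK18}
F.~Ablayev, A.~Ambainis, K.~Khadiev, and A.~Khadieva.
Lower bounds and hierarchies for quantum memoryless communication protocols and
quantum ordered binary decision diagrams with repeated test.
In \emph{SOFSEM}, 2018. arXiv:1703.05015.

\bibitem[ABG$^+$06]{ABG06}
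A.~Ambainis, M.~Beaudry, M.~Golovkins, A.~\c{K}ikusts, M.~Mercer, and
D.~Th\'erien. Algebraic results on quantum automata.
\emph{Theory of Computing Systems}, 39, 2006.

\bibitem[AE02]{AE02}
J.~Almeida and A.~Escada.
On the equation $\mathbf V*\mathbf G=\mathbf{EV}$.
\emph{Journal of Pure and Applied Algebra}, 166, 2002.

\bibitem[AGS19]{AGS19}
S.~Aaronson, D.~Grier, and L.~Schaeffer.
A quantum query complexity trichotomy for regular languages.
In \emph{FOCS}, 2019.

\bibitem[ANTV02]{ANTV02}
A.~Ambainis, A.~Nayak, A.~Ta-Shma, and U.~Vazirani.
Dense quantum coding and quantum finite automata.
\emph{Journal of the ACM}, 49, 2002.

\bibitem[Ash91]{Ash91}
C.~J. Ash. Inevitable graphs: a proof of the type~II conjecture and some
related decision procedures.
\emph{International Journal of Algebra and Computation}, 1, 1991.

\bibitem[BBHT98]{BBHT98}
M.~Boyer, G.~Brassard, P.~H{\o}yer, and A.~Tapp.
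Tight bounds on quantum searching.
\emph{Fortschritte der Physik}, 46, 1998.

\bibitem[BGK$^+$18]{BGK18}
M.~Braverman, A.~Garg, Y.~K. Ko, J.~Mao, and D.~Touchette.
Near-optimal bounds on the bounded-round quantum communication complexity of
disjointness. \emph{SIAM Journal on Computing}, 47, 2018. arXiv:1505.03110.

\bibitem[CCKM13]{CCKM13}
A.~Chakrabarti, G.~Cormode, R.~Kondapally, and A.~McGregor.
Information cost tradeoffs for augmented index and streaming language
recognition. \emph{SIAM Journal on Computing}, 42, 2013.

\bibitem[FDOR15]{FDOR15}
P.~Faist, F.~Dupuis, J.~Oppenheim, and R.~Renner.
The minimal work cost of information processing.
\emph{Nature Communications}, 6, 2015.

\bibitem[FR21]{FR21}
B.~Fefferman and Z.~Remscrim.
Eliminating intermediate measurements in space-bounded quantum computation.
In \emph{STOC}, 2021.

\bibitem[Gro96]{Gro96}
L.~K. Grover. A fast quantum mechanical algorithm for database search.
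In \emph{STOC}, 1996.

\bibitem[HMPR91]{HMPR91}
K.~Henckell, S.~W. Margolis, J.-\'E. Pin, and J.~Rhodes.
Ash's type~II theorem, profinite topology and Malcev products.
\emph{International Journal of Algebra and Computation}, 1, 1991.

\bibitem[JN14]{JN14}
R.~Jain and A.~Nayak.
The space complexity of recognizing well-parenthesized expressions in the
streaming model: the Index function revisited.
\emph{IEEE Transactions on Information Theory}, 60, 2014.

\bibitem[KLLR16]{KLLR16}
I.~Kerenidis, M.~Lauri\`ere, F.~Le~Gall, and M.~Rennela.
Information cost of quantum communication protocols.
\emph{Quantum Information and Computation}, 16, 2016.

\bibitem[Kre95]{Kre95}
I.~Kremer. \emph{Quantum Communication}.
Master's thesis, Hebrew University of Jerusalem, 1995.

\bibitem[KW97]{KW97}
A.~Kondacs and J.~Watrous. On the power of quantum finite state automata.
In \emph{FOCS}, 1997.

\bibitem[LMT00]{LMT00}
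K.-J. Lange, P.~McKenzie, and A.~Tapp.
Reversible space equals deterministic space.
\emph{Journal of Computer and System Sciences}, 60, 2000.

\bibitem[LT17]{LT17}
M.~Lauri\`ere and D.~Touchette.
The flow of information in interactive quantum protocols: the cost of
forgetting. In \emph{ITCS}, 2017. arXiv:1701.02062.

\bibitem[MMN14]{MMN14}
F.~Magniez, C.~Mathieu, and A.~Nayak.
Recognizing well-parenthesized expressions in the streaming model.
\emph{SIAM Journal on Computing}, 43, 2014.

\bibitem[Mon16]{Mon16}
A.~Montanaro. The quantum complexity of approximating the frequency moments.
\emph{Quantum Information and Computation}, 16, 2016.

\bibitem[Nay99]{Nay99}
A.~Nayak. Optimal lower bounds for quantum automata and random access codes.
In \emph{FOCS}, 1999.

\bibitem[NT17]{NT17}
A.~Nayak and D.~Touchette.
Augmented Index and quantum streaming algorithms for \dyck(2).
In \emph{CCC}, 2017. arXiv:1610.04937.

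\bibitem[Pin86]{Pin86}
J.-\'E. Pin. \emph{Varieties of Formal Languages}. Plenum, 1986.

\bibitem[RT72]{RT72}
J.~Rhodes and B.~Tilson.
Improved lower bounds for the complexity of finite semigroups.
\emph{Journal of Pure and Applied Algebra}, 2, 1972.

\bibitem[SS05]{SS05}
M.~Sauerhoff and D.~Sieling.
Quantum branching programs and space-bounded nonuniform quantum complexity.
\emph{Theoretical Computer Science}, 334, 2005. arXiv:quant-ph/0403164.

\bibitem[Tou15]{Tou15}
D.~Touchette. Quantum information complexity. In \emph{STOC}, 2015.

\bibitem[Tsi80]{Tsi80}
B.~S. Tsirelson. Quantum generalizations of Bell's inequality.
\emph{Letters in Mathematical Physics}, 4, 1980.

\bibitem[Wat18]{Wat18}
J.~Watrous. \emph{The Theory of Quantum Information}.
Cambridge University Press, 2018.

\bibitem[YZ26]{YZ26}
P.~Yao and Y.~Zhou.
Information potential: a variational approach to quantum information
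complexity. arXiv:2609.39328, 2026.

\end{thebibliography}

\appendix

\section{Relating $\QIC$ to $\CIC$}
\label{app-cic}

\begin{proof}[Proof of Lemma~\ref{lem-cic}]
For a message~$C$ sent by Alice,
\begin{align*}
\rI(R_XR_Y:C\,|\,YB)
\quad&=\quad \rI(R_X:C\,|\,YB)+\rI(R_Y:C\,|\,R_XYB)\\
&=\quad \rI(R_X:C\,|\,YB)+\rI(R_Y:C\,|\,XA)\\
&=\quad \rI(X:C\,|\,YB)+\rI(Y:C\,|\,XA)\enspace.
\end{align*}
The first step is the chain rule, and the second uses the purity of the global
state. The third holds because the state of a safe protocol is unchanged when
we exchange~$X$ with~$R_X$, or~$Y$ with~$R_Y$. By symmetry, a message sent by
Bob contributes the same final expression to $\QIC$.

Now follow the mutual information between~$Y$ and Alice's other registers,
conditioned on~$X$. It starts at zero, and local isometries leave it unchanged.
It rises by $\rI(Y:C\,|\,XA)$ when she receives~$C$, and falls by
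$\rI(Y:C\,|\,XA)$ when she sends~$C$. Its final value is non-negative. So the
sum of $\rI(Y:C\,|\,XA)$ over Alice's messages is at most the sum over Bob's.
Likewise, the sum of $\rI(X:C\,|\,YB)$ over Bob's messages is at most the sum
over Alice's. Hence $\QIC(\Pi,\mu)-\CIC(\Pi,\mu)\le\CIC(\Pi,\mu)$.
\end{proof}

\section{The Group Kernel and Compatible Relations}
\label{app-rt}

\begin{proof}[Proof of Lemma~\ref{lem-rt}]
Let~$K'$ be the set of $k\in M$ such that $q\sim qk$ whenever $q,qk\in Q$. This
is a submonoid, since $q,qkk'\in Q$ implies $qk\in Q$. It suffices to show that
$skt,tks\in K'$ whenever $k\in K'$ and $sts=s$.

Suppose $q,qskt\in Q$. Then $qs\sim qsk$. Since $(qst)s=qs\in Q$, we have
$qst\in Q$, and compatibility gives $q\sim qst$. It also gives $qst\sim qskt$.
So $q\sim qskt$.

Suppose $q\in Q$ and $p\eqdef qtks\in Q$. Then $qt\sim qtk$. Since
$(pt)s=p=(qtk)s$, we have $pt\in Q$ and $pt\sim qtk$. So $pt\sim qt$, and
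compatibility gives $p\sim q$.
\end{proof}

\end{document}
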